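# Optimal a priori error bounds for two-sided Rayleigh–Ritz approximation of singular subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case error of the two-sided Rayleigh–Ritz method for the dominant $m$-dimensional left and right singular subspaces of a real matrix with $\sigma_m>\sigma_{m+1}$. The error is the largest canonical angle, and the data are the angles $\alpha,\beta$ between the singular subspaces and the two trial spaces. For proper trial spaces of any dimensions larger than $m$, the worst case depends on the matrix only through $\sigma_m,\sigma_{m+1},\sigma_{m+2}$. It is smaller than a right angle if and only if $\sigma_m\cos\alpha\cos\beta>\sigma_{m+1}+\sigma_{m+2}\sin\alpha\sin\beta$. We express it as the maximum of an explicit function of two variables, construct trial spaces that attain it, and evaluate it in closed form in several cases.

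**Key words.** singular value decomposition, singular subspaces, subspace projection, Rayleigh–Ritz, error bounds

**AMS subject classification.** 65F15, 15A18, 15A42

## 1 Introduction

Most methods for a few dominant singular vectors of a large matrix finish by projecting the matrix on a left and a right trial space. Lanczos bidiagonalization, the Jacobi–Davidson SVD method [5] and the randomized SVD [4] all do so. In this paper we determine how much accuracy this step can lose.

Let $A\in\mathbb R^{n_1\times n_2}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$ and orthonormal bases $(x_i)$, $(y_i)$ of left and right singular vectors. Fix $m\le\min(n_1,n_2)-2$ with $\sigma_m>\sigma_{m+1}$, and put

$$\mathcal X\equiv\operatorname{span}(x_1,\dots,x_m),\qquad \mathcal Y\equiv\operatorname{span}(y_1,\dots,y_m),\qquad r\equiv\sigma_{m+1}/\sigma_m .$$

Let the columns of $U$ and $V$ be orthonormal bases of trial spaces $\mathcal U\subseteq\mathbb R^{n_1}$ and $\mathcal V\subseteq\mathbb R^{n_2}$, of dimensions $k,l\ge m$. The singular values $\theta_1\ge\theta_2\ge\cdots$ of $U^TAV$ are the Ritz values. Its singular vectors, multiplied by $U$ and $V$, are the left and right Ritz vectors $p_i$ and $q_i$. The approximation to $\mathcal X$ is

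$$\mathcal P\equiv\operatorname{span}(p_1,\dots,p_m),$$

where ties may be broken in any way. Results for the right subspace follow by transposing $A$.

We write $P_{\mathcal U}$ for the orthogonal projector on $\mathcal U$, and $\angle(\mathcal X,\mathcal U)$ for the largest angle between a nonzero vector of $\mathcal X$ and $\mathcal U$. The only information on the position of the trial spaces is that

$$\angle(\mathcal X,\mathcal U)\le\alpha,\qquad \angle(\mathcal Y,\mathcal V)\le\beta, \tag{1}$$

for given $\alpha,\beta\in[0,\pi/2)$.

For one extremal eigenvector of a symmetric matrix, Sleijpen, van den Eshof and Smit [12] found the optimal bound in terms of such information. We show how far their theorem extends to two trial spaces and to targets of any dimension. For $m<k<n_1$ and $m<l<n_2$, a nontrivial bound exists precisely when

$$\sigma_m\cos\alpha\cos\beta>\sigma_{m+1}+\sigma_{m+2}\sin\alpha\sin\beta. \tag{2}$$

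The optimal bound is then

$$\sin^2\angle(\mathcal X,\mathcal P)\le\sin^2\alpha+\cos^2\alpha\,\sin^2\Phi, \tag{3}$$

where $\Phi$, defined in (9) below, depends only on $\alpha,\beta,\sigma_m,\sigma_{m+1},\sigma_{m+2}$. Equality is attained for every matrix $A$ satisfying (2). This is Theorem 3.1.

If only the gap is known, and $\cos\alpha\cos\beta>r(1+\sin\alpha\sin\beta)$, then $\Phi<\pi/4$ and

$$\sin2\Phi\le\frac{\sin\beta+r\tan\alpha\cos\beta}{\sqrt{1-r^2}}. \tag{4}$$

Among bounds that use only $r,\alpha,\beta$, this one is asymptotically optimal as $r\to1$, uniformly in the angles.

Section 2 recalls earlier bounds. Section 3 proves (3) and (4), and gives closed forms for $\alpha=0$, for $\beta=0$, and, when $\sigma_{m+2}=\sigma_{m+1}$, for $\alpha=\beta$. Section 4 treats $m=1$. It gives the optimal bound for the sum of the left and right extraction errors, and shows that under (2) the dominant left Ritz vector need not be the best left Ritz vector.

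## 2 Some known upper bounds

The closest earlier result is the following.

**Theorem 2.1** ([12, Theorem 3.1]). *Let $S$ be symmetric with eigenvalues $\lambda_1<\lambda_2\le\dots\le\lambda_{n-1}<\lambda_n$, and let $x$ be an eigenvector for $\lambda_1$. Let $u$ be the Ritz vector for the smallest Ritz value in a space $\mathcal W$. If $\sin^2\angle(x,\mathcal W)\le\epsilon<\frac{\lambda_2-\lambda_1}{\lambda_n-\lambda_1}$, then*

$$\sin^2\angle(x,u)\le\tfrac12(1+\epsilon)-\tfrac12\sqrt{(1-\epsilon)^2-\kappa\epsilon},\qquad \kappa\equiv\frac{(\lambda_n-\lambda_2)^2}{(\lambda_n-\lambda_1)(\lambda_2-\lambda_1)}. \tag{5}$$

*The bound is sharp for $2\le\dim\mathcal W\le n-1$.*

For $m=1$, it applies to $S=-\begin{bmatrix}0&A\\A^T&0\end{bmatrix}$ and $\mathcal W=\mathcal U\oplus\mathcal V$, with

$$\epsilon=\frac{\sin^2\alpha+\sin^2\beta}{2}<\frac{1-r}{2},\qquad \kappa=\frac{(1+r)^2}{2(1-r)}. \tag{6}$$

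This mixes the two sides, both in the data and in the error. Sharpness is also lost, because $\mathcal W$ is not an arbitrary subspace. For example, if $A$ has rank one, then $p_1$ is the best approximation in $\mathcal U$ to the direction $x_1$, yet (6) gives $\kappa=1/2$.

Other convergence bounds for approximate singular vectors are given by Hochstenbach [5, 6] and by Jia and Niu [8]. Nakatsukasa [10] obtains sharp bounds for singular vectors and subspaces from residuals and Ritz values, so these are a posteriori bounds. The extraction of singular values is studied in [9], and canonical angles in randomized subspace iteration in [11]. Cai and Zhang [1] bound the left and right errors separately under an additive perturbation of $A$, with bounds that are optimal up to constants. To our knowledge, the exact worst case under (1) has not been determined before, even for $m=1$.

Our proof borrows three ideas. The reduction to two-dimensional trial spaces is the strategy of [12], where it settles a conjecture of Smit. Testing an invariant subspace on a pair of principal vectors goes back to the double-angle theorems of Davis and Kahan [2]. The formulas for the sum and difference of the rotation angles in a $2\times2$ SVD are classical; see [3].

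We also use two standard facts [7]. First, multiplication by a contraction, that is, a matrix of spectral norm at most one, increases no singular value. Second, if $s_i(\cdot)$ denotes the singular values in decreasing order, von Neumann's inequality states that

$$|\operatorname{tr}(E^TW)|\le\sum_i s_i(E)s_i(W). \tag{7}$$

Equality holds, with either sign of the trace, for a suitable choice of the singular vectors of $E$.

## 3 Sharp upper bounds

Let $\delta_{k,l}(\alpha,\beta)$ be the supremum of $\sin^2\angle(\mathcal X,\mathcal P)$ over all trial spaces of dimensions $k,l$ that satisfy (1), and over all choices of $\mathcal P$. The matrix $A$ is fixed.

We begin with a family of $2\times2$ matrices. Let $\mathcal E$ be the set of real $2\times2$ matrices $E$ with $s_1(E)\le\sigma_{m+1}$ and $s_2(E)\le\sigma_{m+2}$. Let $\mathcal E_0$ be the subset on which both are equalities. With $D_\alpha\equiv\operatorname{diag}(\sin\alpha,1)$, define

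$$H_\beta(E)\equiv\sigma_m\cos\alpha\cos\beta\;e_1e_1^T+D_\alpha ED_\beta .$$

For a real $2\times2$ matrix $H=(h_{ij})$, put

$$z_+(H)\equiv h_{11}-h_{22}+i(h_{21}+h_{12}),\qquad z_-(H)\equiv h_{11}+h_{22}+i(h_{21}-h_{12}).$$

Write $H=R(a)\operatorname{diag}(t_1,t_2)R(b)^T$, where $R(a)$ is the rotation over $a$ and $t_1\ge|t_2|$. Multiplying out gives

$$z_+=(t_1-t_2)e^{i(a+b)},\qquad z_-=(t_1+t_2)e^{i(a-b)}. \tag{8}$$

An eigenvector or singular vector is called *dominant* if it belongs to the largest eigenvalue or singular value. The *angle* of a nonzero vector in $\mathbb R^2$ is its angle, in $[0,\pi/2]$, with the line through $e_1$.

**Lemma 3.1.** *Assume (2). Let $H=H_{\beta'}(E)$ with $0\le\beta'\le\beta$ and $E\in\mathcal E$. Then $\operatorname{Re}z_\pm>0$ and the largest singular value of $H$ is simple. The angles $\varphi(H)$ and $\psi(H)$ of its dominant left and right singular vectors satisfy*

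$$\varphi(H)=\tfrac12|\arg z_++\arg z_-|,\qquad \varphi(H)+\psi(H)=\max_\pm|\arg z_\pm|<\frac\pi2 .$$

*Proof.* By (7) and (2),

$$h_{11}-|h_{22}|\ge\sigma_m\cos\alpha\cos\beta'-\sigma_{m+1}-\sigma_{m+2}\sin\alpha\sin\beta'>0 .$$

Hence $\operatorname{Re}z_\pm>0$, and (8) gives $t_1>|t_2|$. Modulo $\pi$, the numbers $a$ and $b$ equal $\frac12(\arg z_+\pm\arg z_-)$. Both of these lie in $(-\pi/2,\pi/2)$, so their absolute values are $\varphi(H)$ and $\psi(H)$. ∎

Under (2), we define

$$\Phi\equiv\max_{E\in\mathcal E_0}\varphi(H_\beta(E))=\tfrac12\max_{E\in\mathcal E_0}\big|\arg z_+(H_\beta(E))+\arg z_-(H_\beta(E))\big|. \tag{9}$$

By compactness, the maximum exists and $\Phi<\pi/2$. Changing the sign of the second column of $E$ does not change $HH^T$. It therefore suffices to take $E=R(s)\operatorname{diag}(\sigma_{m+1},\sigma_{m+2})R(t)$ and maximize over $s$ and $t$.

The next lemma reduces an arbitrary right trial space to this family.

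**Lemma 3.2.** *Let $y$ be a unit vector in a Euclidean space and let $\mathcal V$ be a subspace with $\angle(y,\mathcal V)\le\beta$. Let $b_1,b_2\perp y$, and suppose that the singular values of $[b_1\ b_2]$ are at most $\sigma_{m+1}$ and $\sigma_{m+2}$, respectively. Put*

$$G\equiv[\,\sigma_m\cos\alpha\;y+\sin\alpha\;b_1,\ \ b_2\,].$$

*Then every dominant eigenvector $d$ of $G^TP_{\mathcal V}G$ is a dominant left singular vector of some $H_{\beta'}(E)$ with $0\le\beta'\le\beta$ and $E\in\mathcal E$.*

*Proof.* Write

$$v_1\equiv P_{\mathcal V}y/\|P_{\mathcal V}y\|=\cos\beta'\,y+\sin\beta'\,f',$$

where $f'\perp y$ is a unit vector, or $f'=0$ if $\beta'=0$. Choose $v_2\in\mathcal V$ orthogonal to $v_1$, of length one or zero, such that $P_{\mathcal V}Gd\in\operatorname{span}(v_1,v_2)$. Then $v_2$ is orthogonal to $y$, and hence to $f'$. Therefore

$$H\equiv G^T[v_1\ v_2]=H_{\beta'}(E),\qquad E\equiv[b_1\ b_2]^T[f'\ v_2]\in\mathcal E .$$

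We have $HH^T\preceq G^TP_{\mathcal V}G$, and the two quadratic forms agree at $d$. So $d$ is a dominant eigenvector of $HH^T$. ∎

This reduction produces matrices in $\mathcal E$, whereas our examples for the given $A$ will produce matrices in $\mathcal E_0$. The following lemma shows that the two sets have the same worst case. It is the reason why the singular values after $\sigma_{m+2}$ play no role.

**Lemma 3.3.** *Assume (2). Then $\varphi(H_{\beta'}(E))\le\Phi$ for all $0\le\beta'\le\beta$ and $E\in\mathcal E$.*

*Proof.* Let $\Phi'<\pi/2$ be the maximum over this larger compact family, attained at $H=H_{\beta'}(E)$. We may assume that $\Phi'>0$. The dominant eigenvector of $HH^T$ is $d=(\cos\Phi',\pm\sin\Phi')^T$. With the same sign, put $d_\perp\equiv(-\sin\Phi',\pm\cos\Phi')^T$.

*Step 1: a rank-one form of the maximizer.* Using the SVD of $E$, write $E=E_0K$ with $E_0\in\mathcal E_0$ and $K$ a contraction. Then $H=G^TL$ for the $3\times2$ matrices

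$$G\equiv\begin{bmatrix}\sigma_m\cos\alpha\;e_1^T\\E_0^TD_\alpha\end{bmatrix},\qquad L\equiv\begin{bmatrix}\cos\beta'\;e_1^T\\KD_{\beta'}\end{bmatrix}.$$

The second column of $G$ is nonzero, since otherwise $\Phi'=0$. In view of its first row, $G$ therefore has rank two. Define

$$M(w)\equiv G^T(I-ww^T)G,\qquad \mathcal K\equiv\{w\in\mathbb R^3:\ \|w\|\le1,\ |w_1|\le\sin\beta\}.$$

For $w\in\mathcal K$, append a zero row to $G$ and apply Lemma 3.2 in $\mathbb R^4$, with $y=e_1$ and with the hyperplane whose normal is $(w,\sqrt{1-\|w\|^2})$. It follows that every dominant eigenvector of $M(w)$ has angle at most $\Phi'$. In particular, the eigenvalues of $M(w)$ are distinct.

Since $L$ is a contraction, $N\equiv I-LL^T$ satisfies $0\preceq N\preceq I$. Moreover, $N_{11}=\sin^2\beta'$. Put $g\equiv Gd$, $g_\perp\equiv Gd_\perp$ and

$$w^*\equiv Ng_\perp/(g_\perp^TNg_\perp)^{1/2},$$

with $w^*\equiv0$ if $Ng_\perp=0$. The Cauchy–Schwarz inequality gives $w^*w^{*T}\preceq N$, so $w^*\in\mathcal K$. The matrix

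$$M(w^*)-HH^T=G^T(N-w^*w^{*T})G$$

is positive semidefinite and annihilates $d_\perp$. It is thus a nonnegative multiple of $dd^T$, and $d$ is the dominant eigenvector of $M(w^*)$.

*Step 2: the position of $w^*$.* For $w\in\mathcal K$ near $w^*$, the dominant eigenvector of $M(w)$ is $\cos t\;d+\sin t\;d_\perp$ with $t$ small. Its angle is $\Phi'+t$, so $t\le0$. Since $d^TM(w)d_\perp$ is a positive multiple of $\sin t\cos t$, it is nonpositive. This means that $w^*$ is a local minimizer on $\mathcal K$ of the quadratic form

$$F(w)\equiv(w^Tg)(w^Tg_\perp),\qquad\text{with}\quad F(w^*)=g^Tg_\perp .$$

The vectors $g$ and $g_\perp$ are independent. Hence the smallest eigenvalue of $F$,

$$\tfrac12\big(g^Tg_\perp-\|g\|\,\|g_\perp\|\big),$$

is negative and strictly smaller than $g^Tg_\perp$.

Suppose that $|w_1^*|<\sin\beta$. Then $w^*$ is a local minimizer of $F$ on the unit ball. It lies on the unit sphere, because $F$ has a negative eigenvalue. A local minimum of a Rayleigh quotient is global, so $F(w^*)$ is the smallest eigenvalue of $F$. This is a contradiction, and we conclude that $|w_1^*|=\sin\beta$.

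If $\|w^*\|<1$, local minimality shows that $F$ is positive semidefinite on the plane $w_1=0$. Its two linear factors are then dependent on that plane. So there is a $w'\ne0$ with $w_1'=0$ and $G^Tw'=0$. We can move $w^*$ along $w'$ to the unit sphere without changing $M(w^*)$.

*Step 3: conclusion.* After a change of sign if necessary, we now have $w^*=(-\sin\beta,\ \cos\beta\;o_1)$ for an orthogonal $2\times2$ matrix $O=[o_1\ o_2]$. The vectors $(\cos\beta,\ \sin\beta\;o_1)$ and $(0,\ o_2)$ form an orthonormal basis of the plane orthogonal to $w^*$. Hence

$$M(w^*)=H_\beta(E_0O)\,H_\beta(E_0O)^T .$$

Since $E_0O\in\mathcal E_0$, we obtain $\Phi'\le\Phi$. ∎

We can now prove the main result.

**Theorem 3.1.** *For $m<k<n_1$ and $m<l<n_2$,*

$$\delta_{k,l}(\alpha,\beta)=\begin{cases}\sin^2\alpha+\cos^2\alpha\,\sin^2\Phi<1&\text{if (2) holds},\\[2pt]1&\text{otherwise},\end{cases}$$

*and the supremum is attained. Under (2), the upper bound (3) holds for all $k,l\ge m$.*

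*Proof. The upper bound.* Assume (1) and (2), and put $\mathcal U_1\equiv P_{\mathcal U}\mathcal X$. This space has dimension $m$, and each of its vectors makes an angle of at most $\alpha$ with $\mathcal X$. Its orthogonal complement in $\mathcal U$ is orthogonal to $\mathcal X$.

Let $\varphi\equiv\angle(\mathcal U_1,\mathcal P)$. For every unit vector $x\in\mathcal X$,

$$\|P_{\mathcal P}x\|=\|P_{\mathcal P}P_{\mathcal U}x\|\ge\cos\varphi\cos\alpha .$$

So it suffices to prove $\varphi\le\Phi$, and we may assume that $\varphi>0$.

Take unit principal vectors $u_1\in\mathcal U_1$ and $p\in\mathcal P$, with $P_{\mathcal P}u_1=\cos\varphi\;p$ and $P_{\mathcal U_1}p=\cos\varphi\;u_1$. Then $p=\cos\varphi\;u_1+\sin\varphi\;u_2$ for a unit vector $u_2\in\mathcal U$ orthogonal to $\mathcal U_1$. The vector

$$-\sin\varphi\;u_1+\cos\varphi\;u_2=(\cos\varphi\;p-u_1)/\sin\varphi$$

lies in $\mathcal U$ and is orthogonal to $\mathcal P$. Now $\mathcal P$ is an invariant subspace for the $m$ largest eigenvalues of the compression of $AP_{\mathcal V}A^T$ to $\mathcal U$. Therefore $(\cos\varphi,\sin\varphi)^T$ is a dominant eigenvector of

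$$M\equiv[u_1\ u_2]^TAP_{\mathcal V}A^T[u_1\ u_2].$$

Write $u_1=\cos\alpha'\,x+\sin\alpha'\,f$, with $\alpha'\le\alpha$ and unit vectors $x\in\mathcal X$ and $f\perp\mathcal X$. Take $f=0$ if $\alpha'=0$. Then $f\perp u_2$. Furthermore, $A^Tx=\sigma y$ with $\sigma\ge\sigma_m$ and a unit vector $y\in\mathcal Y$. Put

$$\tau\equiv\frac{\sigma_m\cos\alpha}{\sigma\cos\alpha'}\in(0,1],\qquad b_1\equiv\tau\,\frac{\sin\alpha'}{\sin\alpha}\,A^Tf,\qquad b_2\equiv A^Tu_2,$$

with $b_1\equiv0$ if $\alpha=0$. The matrix $[b_1\ b_2]$ is $A^T$ times a contraction with range in $\mathcal X^\perp$. It thus satisfies the hypotheses of Lemma 3.2. The matrix $G$ of that lemma is $A^T[\tau u_1\ \ u_2]$, so

$$G^TP_{\mathcal V}G=\begin{bmatrix}\tau^2M_{11}&\tau M_{12}\\\tau M_{12}&M_{22}\end{bmatrix}.$$

By Lemmas 3.2 and 3.3, every dominant eigenvector of this matrix has an angle $\tilde\varphi\le\Phi<\pi/2$.

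If $M_{12}=0$, this gives $M_{11}\ge\tau^2M_{11}>M_{22}$, which contradicts $\varphi>0$. Hence $M_{12}\neq0$, and

$$\cot2\varphi=\frac{M_{11}-M_{22}}{2|M_{12}|}\ge\frac{\tau M_{11}-M_{22}/\tau}{2|M_{12}|}=\cot2\tilde\varphi .$$

It follows that $\varphi\le\tilde\varphi\le\Phi$.

*The extremal example.* Given $E\in\mathcal E_0$, write $E=O_1^T\operatorname{diag}(\sigma_{m+1},\sigma_{m+2})O_2$ with $O_1,O_2$ orthogonal. Define

$$[f\ u_2]\equiv[x_{m+1}\ x_{m+2}]O_1,\qquad u_1\equiv\cos\alpha\;x_m+\sin\alpha\;f,$$

$$[f'\ v_2]\equiv[y_{m+1}\ y_{m+2}]O_2,\qquad v_1\equiv\cos\beta\;y_m+\sin\beta\;f',$$

and

$$\begin{aligned}\mathcal U&\equiv\operatorname{span}(x_1,\dots,x_{m-1},u_1,u_2,x_{m+3},\dots,x_{k+1}),\\ \mathcal V&\equiv\operatorname{span}(y_1,\dots,y_{m-1},v_1,v_2,y_{m+3},\dots,y_{l+1}).\end{aligned} \tag{10}$$

These spaces have dimensions $k,l$ and satisfy (1) with equality. The matrix $U^TAV$ is block diagonal. Its blocks are $\operatorname{diag}(\sigma_1,\dots,\sigma_{m-1})$, the matrix $H=H_\beta(E)$, and a possibly rectangular or empty block of norm at most $\sigma_{m+2}$.

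The block $H$ is a compression of $\operatorname{diag}(\sigma_m,\sigma_{m+1},\sigma_{m+2})$, so $s_2(H)\le\sigma_{m+1}<\sigma_m$. Under (2), we also have $s_1(H)>s_2(H)$ and

$$s_1(H)\ge h_{11}>\sigma_{m+1}-(\sigma_{m+1}-\sigma_{m+2})\sin\alpha\sin\beta\ge\sigma_{m+2}.$$

Hence $\mathcal P$ is spanned by $x_1,\dots,x_{m-1}$ and $\cos\varphi(H)\,u_1\pm\sin\varphi(H)\,u_2$. This gives

$$\cos\angle(\mathcal X,\mathcal P)=\cos\alpha\cos\varphi(H).$$

A maximizer $E$ in (9) yields equality in (3).

*Failure of (2).* Condition (2) holds at $\alpha=\beta=0$. If it fails for the given angles, we can therefore decrease them until its two sides are equal. Use (10) with these smaller angles and $E=\operatorname{diag}(-\sigma_{m+2},\sigma_{m+1})$. Then $H=\sigma_{m+1}I$. So $\mathcal P=\operatorname{span}(x_1,\dots,x_{m-1},u_2)$ is an admissible choice, and it is orthogonal to $x_m$. ∎

If the reverse of (2) holds strictly, the failure does not depend on a tie. In that case the angles can be chosen so that $|h_{11}|<\sigma_{m+1}$, and then every choice of $\mathcal P$ is orthogonal to $x_m$.

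As an illustration, take $m=1$, $\sigma_1=2$, $\sigma_2=1$ and $\alpha=\beta$. Condition (6) requires $\sin^2\alpha<1/4$. The exact range is $\sin^2\alpha<1/(2+\sigma_3)$, whose endpoint varies from $1/3$ to $1/2$ with the third singular value.

We turn to bounds that use only the gap. If $r=0$, then $\Phi=0$, so let $r>0$. Let $\Phi_r$ be the value of $\Phi$ for $\sigma_{m+2}=\sigma_{m+1}$. In that case (2) reads

$$\cos\alpha\cos\beta>r(1+\sin\alpha\sin\beta). \tag{11}$$

Under (11), Lemma 3.3 gives $\Phi\le\Phi_r$ for every value of $\sigma_{m+2}$. Thus $\Phi_r$ gives the optimal bound in terms of $r,\alpha,\beta$.

**Corollary 3.1.** *Assume (11), and put*

$$\xi(t)\equiv\sin\beta+t\tan\alpha\cos\beta,\qquad \eta(t)\equiv\frac{\cos\beta}{\cos\alpha}\sqrt{r^2-t^2}.$$

*Then $\Phi_r<\pi/4$ and*

$$\tan2\Phi_r=\max_{0\le t\le r}\frac{2\,\xi(t)\eta(t)}{1-r^2-\xi(t)^2+\eta(t)^2}. \tag{12}$$

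*In particular, for fixed $r$ and $\alpha,\beta\to0$,*

$$\Phi_r=\max_{0\le t\le r}\frac{(\beta+t\alpha)\sqrt{r^2-t^2}}{1-t^2}+\mathcal O\big((\alpha+\beta)^3\big).$$

*Proof.* Scale $A$ so that $\sigma_m=1$. Up to the sign of its second column, a matrix in $\mathcal E_0$ has the form $\begin{bmatrix}-t&e\\e&t\end{bmatrix}$ with $t^2+e^2=r^2$. Then

$$H=\begin{bmatrix}\cos\alpha\cos\beta-t\sin\alpha\sin\beta&e\sin\alpha\\e\sin\beta&t\end{bmatrix}. \tag{13}$$

For $M=HH^T$, multiplication gives

$$|M_{12}|=\cos^2\alpha\;|\xi|\,\eta,\qquad M_{11}-M_{22}=\cos^2\alpha\,(1-r^2-\xi^2+\eta^2).$$

For $|t|\le r$, we have $|\xi(t)|\le\xi(r)$. By (11),

$$\cos^2\alpha\,\big(1-r^2-\xi(r)^2\big)=(\cos\alpha\cos\beta-r\sin\alpha\sin\beta)^2-r^2>0. \tag{14}$$

So $M_{11}>M_{22}$, and $\varphi(H)<\pi/4$ satisfies $\tan2\varphi(H)=2|M_{12}|/(M_{11}-M_{22})$. Replacing $t$ by $|t|$ preserves $\eta$ and does not decrease $|\xi|$. This proves (12). The expansion follows by expanding (12) in $\alpha,\beta$, uniformly in $t$. ∎

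The next corollary proves (4) and shows how little it loses for small gaps.

**Corollary 3.2.** *Assume (11), and let $B$ be the right-hand side of (4). Then $\sin2\Phi_r\le B<1$. If $r^2\ge1/2$, then also*

$$\sin2\Phi_r\ge\sqrt{2-r^{-2}}\;B .$$

*Proof.* Put $\gamma\equiv1-r^2$. Then $B=\xi(r)/\sqrt\gamma$, which is less than one by (14). The arithmetic–geometric mean inequality bounds the quotient in (12) by $\xi/\sqrt{\gamma-\xi^2}$. Equivalently, $\sin2\varphi(H)\le\xi/\sqrt\gamma$, with equality if $\eta^2=\gamma-\xi^2$. This gives the upper bound.

Now let $r^2\ge1/2$. Then

$$\eta(0)^2\ge\gamma\cos^2\beta\ge\gamma-\xi(0)^2,\qquad \eta(r)^2=0<\gamma-\xi(r)^2 .$$

So $\eta^2=\gamma-\xi^2$ at some $t\in[0,r]$. At this point,

$$(r^2-t^2)\cos^2\beta\le\eta^2=\gamma-\xi^2\le\gamma\cos^2\beta .$$

Hence $t^2\ge2r^2-1$, and $\xi(t)\ge(t/r)\,\xi(r)\ge\sqrt{2-r^{-2}}\;\xi(r)$. ∎

In three cases the maximum has a simple closed form.

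**Corollary 3.3.** *Assume (2). In each of the following cases, $\Phi<\pi/4$.*

*(a) If $\beta=0$, then*

$$\sin2\Phi=\frac{r^2}{\sqrt{1-r^2}}\,\frac{\sin\alpha}{\cos^2\alpha}.$$

*(b) If $\alpha=0$, then*

$$\tan\Phi=r\tan\beta\quad\text{if }\ r^2\le(1-r^2)\cos^2\beta,\qquad\quad \sin2\Phi=\frac{\sin\beta}{\sqrt{1-r^2}}\quad\text{otherwise}.$$

*(c) If $\alpha=\beta$ and $\sigma_{m+2}=\sigma_{m+1}$, then*

$$\sin2\Phi=\frac{2r}{\sqrt{1-r^2}}\,\frac{\sin\alpha}{\cos^2\alpha}.$$

*Proof.* In (a), only the second column of $E$ enters $H_\beta(E)$. In (b), only its second row does. As $E$ ranges over $\mathcal E$, either one ranges over all vectors of length at most $\sigma_{m+1}$. By Lemma 3.3, $\Phi$ is then independent of $\sigma_{m+2}$. So in all three cases (11) holds and $\Phi=\Phi_r$. Write $s=\sin\alpha$, $c=\cos\alpha$ and $e=\sqrt{r^2-t^2}$.

(a) The quotient in (12) equals

$$\frac{2r^2s\,te}{(c^2-r^2)t^2+(c^2+r^2s^2)e^2}.$$

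Its maximum is $r^2s/\sqrt{(c^2-r^2)(c^2+r^2s^2)}$. To pass from the tangent to the sine, use

$$(c^2-r^2)(c^2+r^2s^2)+r^4s^2=c^4(1-r^2).$$

(b) Here $\xi=\sin\beta$, and $\eta$ ranges over $[0,r\cos\beta]$. The maximum is at $\eta=\min\{r\cos\beta,\sqrt{\cos^2\beta-r^2}\}$. The two possibilities give the two formulas.

(c) The matrix (13) is symmetric, so $\arg z_-=0$. Lemma 3.1 gives

$$\tan2\Phi=\max_{|t|\le r}\frac{2se}{c^2-(1+s^2)t}=\frac{2rs}{\sqrt{c^4-r^2(1+s^2)^2}}.$$

Now use $(1+s^2)^2-4s^2=c^4$. ∎

Part (a) contains the bound of Theorem 2.1. Take $A=(\lambda_nI-S)^{1/2}$, $\mathcal U=\mathcal W$ and $\mathcal V=\mathbb R^n$. Then $r^4/(1-r^2)=\kappa$, and (3) becomes (5). The same choice gives (5) for the invariant subspace of the $m$ smallest eigenvalues, with $\lambda_m,\lambda_{m+1}$ in place of $\lambda_1,\lambda_2$.

Part (c) shows how far (6) can be improved for equal angles when only $r$ is known. Bound (5) holds for each side separately, with $\kappa=4r^2/(1-r^2)$, for all $\epsilon<(1-r)/(1+r)$. Neither this constant nor this range can be improved.

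Parts (a) and (b) also cover the one-sided projection $U^TA$ of the randomized SVD, truncated to rank $m$, whenever $\cos\alpha>r$. Part (a) bounds the left error, and part (b), applied to $A^T$, bounds the right error. The tangent of the right error is at most $r\tan\alpha$ if $r^2\le(1-r^2)\cos^2\alpha$. This is the usual gain from a multiplication by $A^T$. For larger $r$, the truncation can destroy that gain.

Each of these one-sided bounds is attained if $\sigma_{m+2}=0$. Indeed, the unused column or row of the maximizer $E$ can then be taken to be zero. The corresponding space in (10) contains the whole row or column space of the matrix, so it may be replaced by the full space.

## 4 The selection problem

In this section, $m=1$, $\alpha=\angle(x_1,\mathcal U)$ and $\beta=\angle(y_1,\mathcal V)$. Define the extraction errors

$$\varphi\equiv\angle(p_1,P_{\mathcal U}x_1),\qquad \psi\equiv\angle(q_1,P_{\mathcal V}y_1).$$

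They determine the total errors through $\cos\angle(x_1,p_1)=\cos\alpha\cos\varphi$ and $\cos\angle(y_1,q_1)=\cos\beta\cos\psi$. Both vanish if $\sigma_2=0$ or $\alpha=\beta=0$. In the remaining cases, their sum has the following optimal bound.

**Theorem 4.1.** *Let $m=1$, $\sigma_2>0$ and $\alpha+\beta>0$, and assume (2). Put $\mu_\pm\equiv(\sin\alpha\pm\sin\beta)/(\cos\alpha\cos\beta)$. Then $\varphi+\psi\le\omega$, where $\omega$ is the unique solution in $(0,\pi/2)$ of*

$$(\sigma_2+\sigma_3)\sqrt{1+\frac{\mu_+^2}{\sin^2\omega}}+(\sigma_2-\sigma_3)\sqrt{1+\frac{\mu_-^2}{\sin^2\omega}}=2\sigma_1. \tag{15}$$

*Equality is attained for every such $A,\alpha,\beta$ and all dimensions $1<k<n_1$, $1<l<n_2$.*

*Proof.* We use the identities

$$(1\pm\sin\alpha\sin\beta)^2-(\sin\alpha\pm\sin\beta)^2=\cos^2\alpha\cos^2\beta. \tag{16}$$

On $(0,\pi/2]$, the left-hand side of (15) decreases strictly from infinity to $2(\sigma_2+\sigma_3\sin\alpha\sin\beta)/(\cos\alpha\cos\beta)$. By (2), $\omega$ exists and is unique.

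Let $u_1$ and $v_1$ be the normalized projections of $x_1$ on $\mathcal U$ and of $y_1$ on $\mathcal V$. Choose $u_2\in\mathcal U$ orthogonal to $u_1$, of length one or zero, with $p_1\in\operatorname{span}(u_1,u_2)$. Choose $v_2$ in the same way for $q_1$. Decompose $u_1$ and $v_1$ as in Section 3. Then

$$H\equiv[u_1\ u_2]^TA[v_1\ v_2]=H_\beta(E),\qquad E=[f\ u_2]^TA[f'\ v_2]\in\mathcal E .$$

The coordinates of $p_1,q_1$ are dominant singular vectors of $H$, because $\|H\|\le\theta_1=p_1^TAq_1$. By Lemma 3.1, $\varphi+\psi=\max_\pm|\arg z_\pm(H)|$.

Sign changes in the second row and column of $E$ interchange and conjugate $z_+$ and $z_-$. It is therefore enough to maximize $\arg z_+$ over $\mathcal E$. We have

$$\sin\omega\operatorname{Re}z_+-\cos\omega\operatorname{Im}z_+=\sigma_1\cos\alpha\cos\beta\sin\omega+\operatorname{tr}(E^TW), \tag{17}$$

where

$$W\equiv\begin{bmatrix}\sin\alpha\sin\beta\sin\omega&-\sin\alpha\cos\omega\\-\sin\beta\cos\omega&-\sin\omega\end{bmatrix}.$$

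By (8) and (16),

$$s_1(W)\pm s_2(W)=|z_\pm(W)|=\cos\alpha\cos\beta\sqrt{\sin^2\omega+\mu_\pm^2}.$$

By (7), the minimum of $\operatorname{tr}(E^TW)$ over $\mathcal E$ is $-\sigma_2s_1(W)-\sigma_3s_2(W)$, and it is attained in $\mathcal E_0$. Equation (15) thus says that the minimum of (17) is zero. Since $\operatorname{Re}z_+>0$, the maximum of $\arg z_+$ is $\omega$. The spaces (10), built from a minimizing $E\in\mathcal E_0$, give equality. ∎

For $\sigma_3=\sigma_2$, the bound takes the form

$$\sin(\varphi+\psi)\le\frac{r}{\sqrt{1-r^2}}\,\frac{\sin\alpha+\sin\beta}{\cos\alpha\cos\beta}.$$

In the symmetric problem, the extremal Ritz vector is the best Ritz vector throughout the range of Theorem 2.1 [12]. The corresponding statement holds here for the rank-one matrices $p_jq_j^T$. Under (2), we have $\varphi+\psi<\pi/2$. Hence, for $j>1$,

$$|p_j^Tx_1|\,|q_j^Ty_1|\le\cos\alpha\cos\beta\sin\varphi\sin\psi<\cos\alpha\cos\beta\cos\varphi\cos\psi=|p_1^Tx_1|\,|q_1^Ty_1| .$$

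Under the stronger condition (11), both $\varphi$ and $\psi$ are less than $\pi/4$. Then $p_1$ and $q_1$ are also the best Ritz vectors individually.

This last conclusion can fail under (2) alone. Take $A=\operatorname{diag}(14,5,0)$, and let $\mathcal U$ and $\mathcal V$ have the orthonormal bases

$$u_1=\tfrac1{25}(15,12,16)^T,\quad u_2=\tfrac15(0,-4,3)^T,\qquad v_1=\tfrac15(3,-4,0)^T,\quad v_2=(0,0,1)^T .$$

Here $\cos\alpha=\cos\beta=3/5$, so (2) reads $5.04>5$. The projected matrix is

$$U^TAV=\begin{bmatrix}3.12&0\\3.2&0\end{bmatrix}.$$

Thus $\tan\varphi=40/39>1$, and the second left Ritz vector is closer to $x_1$ than the first.

## 5 Future research: other norms and special subspaces

Theorem 3.1 concerns the largest canonical angle. Its proof treats one pair of principal vectors at a time, and the vectors $y$ obtained from different pairs need not be orthogonal. An optimal Frobenius-norm bound therefore needs a further argument.

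The worst case is also taken over all real trial spaces that satisfy (1). The upper bounds apply to any method that produces such spaces, but a particular iteration may never produce the examples (10). Under the dimension restrictions of Theorem 3.1, any better bound for such an iteration must use more than the singular values, the dimensions and the two angles.

## References

[1] T. T. Cai and A. Zhang, *Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics*, Ann. Statist. **46** (2018), 60–89.

[2] C. Davis and W. M. Kahan, *The rotation of eigenvectors by a perturbation. III*, SIAM J. Numer. Anal. **7** (1970), 1–46.

[3] G. E. Forsythe and P. Henrici, *The cyclic Jacobi method for computing the principal values of a complex matrix*, Trans. Amer. Math. Soc. **94** (1960), 1–23.

[4] N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev. **53** (2011), 217–288.

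[5] M. E. Hochstenbach, *A Jacobi–Davidson type SVD method*, SIAM J. Sci. Comput. **23** (2001), 606–628.

[6] M. E. Hochstenbach, *Harmonic and refined extraction methods for the singular value problem, with applications in least squares problems*, BIT **44** (2004), 721–754.

[7] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.

[8] Z. Jia and D. Niu, *An implicitly restarted refined bidiagonalization Lanczos method for computing a partial singular value decomposition*, SIAM J. Matrix Anal. Appl. **25** (2003), 246–265.

[9] L. Lazzarino, H. Al Daas, and Y. Nakatsukasa, *Matrix perturbation analysis of methods for extracting singular values from approximate singular subspaces*, preprint, 2024.

[10] Y. Nakatsukasa, *Sharp error bounds for Ritz vectors and approximate singular vectors*, Math. Comp. **89** (2020), 1843–1866.

[11] A. K. Saibaba, *Randomized subspace iteration: analysis of canonical angles and unitarily invariant norms*, SIAM J. Matrix Anal. Appl. **40** (2019), 23–48.

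[12] G. L. G. Sleijpen, J. van den Eshof, and P. Smit, *Optimal a priori error bounds for the Rayleigh–Ritz method*, Math. Comp. **72** (2003), 677–684. Theorem numbers refer to Preprint 1160, Utrecht University, 2000.
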